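\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\er}{\mathfrak{e}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nres}{\mathcal{N}_{res}}
\newcommand{\Nint}{\mathcal{N}_{int}}
\newcommand{\Nspb}{\mathcal{N}_{spb}}
\newcommand{\Nini}{\mathcal{N}_{ini}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}

\title{ENPINN Revisited: The Energy-Norm Error Estimate for Transport Problems
from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Physics-informed neural networks (PINNs) are trained on residuals, so their
reliability rests on estimates that turn residuals into errors. For parabolic
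convection--diffusion--reaction problems with two small parameters, Maity, Das,
Patawari and Jagtap gave such an estimate in the energy norm for their method
ENPINN. Their argument differentiates the error equation, uses layer bounds for
both the solution and the network, and applies Gronwall's inequality twice.
Here we obtain the estimate by integrating one pointwise identity, with none of
these steps. For the residual that appears in their proof, the bound holds with
its whole second summand deleted, for $H^2$ solutions and in both parameter
regimes. The ENPINN loss also multiplies the residual by a test function that
vanishes on the boundary, a factor that the original proof omits. Hardy's
inequality restores this factor for every test function bounded below by a
multiple of the standard bubble. An example shows that some condition on the
test function is necessary, and that for the bubble our constant has the
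optimal order in the diffusion parameter.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Neural networks are now widely used as trial functions for partial differential
equations. A physics-informed neural network (PINN) \cite{RPK} is fitted by
making the residuals of the equation and of its side conditions small. Boundary
layers make this difficult, and several changes to the loss have been proposed
for solutions with steep gradients. Gradient-enhanced PINNs \cite{YLMK} add
derivatives of the residual. Hu et al.\ \cite{Hu} weight the residual by the
distance to the boundary. The ENPINN method of Maity, Das, Patawari and Jagtap
\cite{MDPJ} uses both devices: it penalizes the product of the residual with a
test function, together with the gradient of that product.

Error estimates for such methods come from the stability of the equation.
Mishra and Molinaro \cite[Section~3]{MM} bound the $L^2$ error for parabolic
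problems by an energy argument and Gronwall's inequality, with a boundary
constant that depends on the solution and the network. Zeinhofer, Masri and
Mardal \cite{ZMM} treat parabolic problems through maximal regularity.
M\"uller and Zeinhofer \cite{MZ} show, for elliptic problems, that a loss with
an $L^2$ boundary penalty does not by itself control the error beyond
$H^{1/2}$. A network-dependent constant is therefore to be expected in a
gradient estimate.

The main theorem of \cite{MDPJ}, Theorem~5.5 there, bounds the error in the
energy norm. Its proof begins with an $L^2$ estimate of the type in \cite{MM},
during which the dissipation term is discarded. To recover the gradient, it
then differentiates the error equation in each space variable, estimates five
groups of terms, and applies Gronwall's inequality again. The boundary terms
now contain second derivatives. They are handled through a layer decomposition
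of the solution and derivative bounds for specially constructed networks.

The discarded term, however, is exactly the gradient part of the energy norm.
We keep it, as in the textbook parabolic energy estimate
\cite[Section~7.1.2]{Evans}, and claim no novelty for that principle. We also
multiply by the time weight $e^{-2\alpha t}/(1+t)$. This turns the source term
into a complete square, removes the Gronwall step, and leaves enough room for
the $L^2$ bound of \cite{MDPJ} to control the full energy norm. The outcome is
the following.
\begin{itemize}
\item One identity proves both the $L^2$ estimate and the energy estimate of
\cite{MDPJ}, for the residual used in the proofs there
(Theorems~\ref{th:L2} and~\ref{th:energy}). These two short proofs replace the
entire original argument. They use only the divergence theorem and the
Cauchy--Schwarz inequality.
\item The same identity and Hardy's inequality give the estimate when the test
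function is present (Theorem~\ref{th:weighted}). This step has no counterpart
in \cite{MDPJ}.
\item For an arbitrary test function, the estimate is false if its free
parameter $T_1$ is fixed independently of the data (Example~\ref{ex:corner}).
It is true but trivial if $T_1$ may depend on the error
(Remark~\ref{rem:arbitrary}).
\end{itemize}

Sections~\ref{sec:problem} and~\ref{sec:loss} describe the problem and the
residuals. Section~\ref{sec:error} contains the estimates and the main proof,
Section~\ref{sec:examples} the examples, and Section~\ref{sec:conclusions} the
conclusions. Two supplementary proofs are in the appendices.

\section{Mathematical Formulation and a Property of the Exact Solution}
\label{sec:problem}

\subsection{Governing Problem}
Let $\Omega_s=(0,1)^2$, $\Omega=\Omega_s\times(0,T]$ and
$\Sigma=\partial\Omega_s\times(0,T]$, and let $0<\varepsilon,\mu,T\le1$. The
problem is
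\begin{equation}\label{eq:problem}
\begin{cases}
Lu:=u_t-\varepsilon\Delta u+\mu\,a\cdot\nabla u+bu=f &\text{in }\Omega,\\
u=0 &\text{on }\Sigma,\\
u(\cdot,0)=\xi &\text{in }\Omega_s .
\end{cases}
\end{equation}
The coefficients $a=(a_1,a_2)$ and $b$ belong to $C^1(\overline\Omega_s)$, with
$a_i\ge\alpha_0>0$ and $b\ge\beta_0>0$. As in \cite{MDPJ}, $\alpha$ is the
largest absolute value taken by $a_1$, $a_2$ and their first derivatives, and
$\beta$ is the same quantity for $b$. If $n$ is the outer normal of the square,
then
\begin{equation}\label{eq:coeff}
\mu\dv a\le2\alpha,\qquad \mu|a\cdot n|\le\alpha,\qquad b\ge0 .
\end{equation}
The operators $\nabla$, $\dv$ and $\Delta$ act on $(x,y)$ only. We write
$\|\cdot\|$, $\|\cdot\|_{\Omega_s}$ and $\|\cdot\|_\Sigma$ for the $L^2$ norms
on $\Omega$, $\Omega_s$ and $\Sigma$.

\subsection{Size of the Boundary Flux}
The next bound is not needed to prove the error estimates. It serves only to
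describe the size of their boundary constant in Remark~\ref{rem:K}.

\begin{theorem}\label{th:flux}
Let $u\in H^2(\Omega)\cap C^0(\overline\Omega)$ solve \eqref{eq:problem}, with
$f$ bounded and $\xi$ Lipschitz. Put
$A=\max\{2\|\nabla\xi\|_\infty,\ \|f\|_\infty/\min(1,\beta_0)\}$. Then
$\varepsilon|\partial_nu|\le A(\alpha\mu+\sqrt\varepsilon)$ almost everywhere
on $\Sigma$.
\end{theorem}
\begin{proof}
See \ref{app:flux}.
\end{proof}

\section{Formulation of the Residuals and the Loss}\label{sec:loss}

\subsection{Residuals}
Let $u_N$ be a network with a smooth activation function, and let $\er=u_N-u$.
Only the smoothness of $u_N$ on $\overline\Omega$ will be used, so the results
hold for every parameter vector, trained or not. The equation, boundary and
initial residuals are
\[
\Nres=Lu_N-f,\qquad \Nspb=u_N|_\Sigma,\qquad \Nini=u_N(\cdot,0)-\xi .
\]
By linearity,
\begin{equation}\label{eq:error}
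L\er=\Nres,\qquad \er|_\Sigma=\Nspb,\qquad \er(\cdot,0)=\Nini .
\end{equation}
Given a test function $\V(x,y)$, the interior residual is $\Nint=\V\,\Nres$.

\subsection{Loss Function}
The ENPINN loss is a positively weighted sum of the values of $\Nini^2$,
$\Nspb^2$, $\Nint^2$, $(\partial_x\Nint)^2$ and $(\partial_y\Nint)^2$ at
finitely many training points. The ENPINN approximation is a network that
minimizes it.

\begin{remark}\label{rem:two}
The symbol $\Nint$ has two meanings in \cite{MDPJ}. In Section~3.3 there it is
$\V\Nres$, with an unspecified $\V\in H^1_0$. In the proofs (Appendix~B there)
it is the right-hand side of the error equation, which by \eqref{eq:error}
corresponds to $\V\equiv1$. Theorem~\ref{th:energy} covers the meaning used in
the proofs, and Theorem~\ref{th:weighted} the meaning in the definition.
\end{remark}

\section{Error Estimation}\label{sec:error}

\subsection{Energy Norm and the Estimate to Be Proved}
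The energy norm is given by $\|v\|_E^2=\|v\|^2+\varepsilon\|\nabla v\|^2$.
Theorem~5.5 of \cite{MDPJ} assumes that $u\in H^3(\Omega)\cap
C^0(\overline\Omega)$, that $u_N$ is the ENPINN approximation, and that
$\mu^2\ge\zeta\varepsilon/\alpha_0$, where
$\zeta=\min_i\min_{\overline\Omega_s}b/(2a_i)$. It asserts that
\begin{equation}\label{eq:target}
\|\er\|_E^2\le\G_{L_2}\,e^{\kappa_{L_2}}+\G_{en}\,e^{\kappa_{en}},
\end{equation}
where
\begin{align*}
\G_{L_2}&=\|\Nini\|_{\Omega_s}^2+T^{1/2}\K\|\Nspb\|_\Sigma
   +2\alpha\|\Nspb\|_\Sigma^2+\|\Nint\|^2,
 &\kappa_{L_2}&=(2\alpha+1)T,\\
\G_{en}&=\varepsilon\|\nabla\Nint\|^2+2\beta\,\mathcal E^G_{L_2},
 &\kappa_{en}&=(6\alpha+3\beta+2)\frac{T}{T_1}.
\end{align*}
Here $\mathcal E^G_{L_2}$ is the $L^2$ generalization error; nothing below
depends on whether it is read as $\|\er\|$ or $\|\er\|^2$. The number
$T_1\in(0,T]$ is not specified in the statement and is chosen during the proof.
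The strongest case is $T_1=T$. The constant $\K=\K(u,u_N)$ may depend on the
solution and the network, and is to be independent of $\varepsilon$. Our
admissible values of $\K$ are described by
\begin{equation}\label{eq:K}
\K_0=2\varepsilon\,T^{-1/2}\|\partial_n\er\|_\Sigma,\qquad
\K_1=\K_0+2\sqrt\varepsilon\,T^{-1/2}\|\Nres\| ,
\end{equation}
and Remark~\ref{rem:K} checks the independence of $\varepsilon$.

\subsection{Error Estimate in the $L^2$ Norm, with the Dissipation Retained}

\begin{theorem}\label{th:L2}
Let $u\in H^2(\Omega)$ solve \eqref{eq:problem}, and put
\[
\M=\|\Nini\|_{\Omega_s}^2+T^{1/2}\K_0\|\Nspb\|_\Sigma+\alpha\|\Nspb\|_\Sigma^2
 +\int_\Omega\min\bigl\{\Nres^2,\ 2|\er\,\Nres|\bigr\}.
\]
Then, for every $\tau\in[0,T]$,
\begin{equation}\label{eq:basic}
\|\er(\cdot,\tau)\|_{\Omega_s}^2
+2\varepsilon\int_0^\tau\|\nabla\er\|_{\Omega_s}^2\,dt
\le(1+\tau)\,e^{2\alpha\tau}\M .
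\end{equation}
\end{theorem}

\begin{proof}
Let $w(t)=e^{-2\alpha t}/(1+t)$. Then $0<w\le w(0)=1$ and
$w'+2\alpha w=-w/(1+t)\le-w^2$. Multiplying $L\er=\Nres$ by $2w\er$ gives,
almost everywhere,
\begin{equation}\label{eq:identity}
\begin{aligned}
\partial_t(w\er^2)+2\varepsilon w|\nabla\er|^2
={}&w\dv\bigl(2\varepsilon\er\nabla\er-\mu a\er^2\bigr)\\
&+\bigl(w'+\mu w\dv a-2bw\bigr)\er^2+2w\er\,\Nres .
\end{aligned}
\end{equation}
By \eqref{eq:coeff}, the second line is at most
\[
2w\er\,\Nres-w^2\er^2=\Nres^2-(\Nres-w\er)^2
\le\min\bigl\{\Nres^2,\ 2|\er\,\Nres|\bigr\}.
\]
Integrate \eqref{eq:identity} over $\Omega_s\times(0,\tau)$. The divergence
theorem applies because $\er\in H^2(\Omega)$. By \eqref{eq:coeff} and the
Cauchy--Schwarz inequality, the divergence term contributes at most
$2\varepsilon\|\partial_n\er\|_\Sigma\|\Nspb\|_\Sigma+\alpha\|\Nspb\|_\Sigma^2$.
Hence
\[
w(\tau)\|\er(\cdot,\tau)\|_{\Omega_s}^2
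+2\varepsilon\int_0^\tau w\,\|\nabla\er\|_{\Omega_s}^2\,dt\le\M .
\]
Since $w\ge w(\tau)$ on $[0,\tau]$, division by $w(\tau)$ gives
\eqref{eq:basic}.
\end{proof}

If $\V\equiv1$ and $\K\ge\K_0$, then $\M\le\G_{L_2}$. As $1+\tau\le e^\tau$,
the first term of \eqref{eq:basic} gives the $L^2$ estimate
\cite[Theorem~5.1]{MDPJ}.

\subsection{Error Estimate in the Energy Norm}

\begin{theorem}\label{th:energy}
Let $u\in H^2(\Omega)$ solve \eqref{eq:problem}, with no relation assumed
between $\varepsilon$ and $\mu$. Then
\begin{equation}\label{eq:energy}
\|\er\|_E^2\le\tfrac{15}{16}\,e^{\kappa_{L_2}}\M .
\end{equation}
In particular, if $\V\equiv1$ and $\K\ge\K_0$, then
$\|\er\|_E^2\le\G_{L_2}e^{\kappa_{L_2}}$, and \eqref{eq:target} holds for every
$T_1\in(0,T]$.
\end{theorem}

\begin{proof}
Integrate the bound for the first term of \eqref{eq:basic} over
$\tau\in(0,T)$, and take $\tau=T$ in the bound for the second. Adding the
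results gives
\[
\|\er\|_E^2\le c(T)\,e^{2\alpha T}\M,\qquad
c(T)=T+\frac{T^2}{2}+\frac{1+T}{2}.
\]
The derivative of $c(T)e^{-T}$ is $\frac12(1-T)(2+T)e^{-T}$, so
$c(T)e^{-T}\le\frac{5}{2e}<\frac{15}{16}$. The last assertion follows from
$\M\le\G_{L_2}$ and $\G_{en}\ge0$.
\end{proof}

\begin{remark}[The constant $\K$]\label{rem:K}
In the proof in \cite{MDPJ}, $\K$ is introduced as an upper bound, valid at all
times, for $(\varepsilon\int_{\partial\Omega_s}|\nabla\er|^2ds)^{1/2}$. Any
such bound satisfies $\K_0\le2\sqrt\varepsilon\,\K$. Thus
Theorem~\ref{th:energy} holds with that very constant whenever
$\varepsilon\le1/4$, and \cite{MDPJ} assumes $\varepsilon\ll1$.

Independently of this comparison, $\varepsilon,\mu\le1$ and $\Nres=L\er$ give
\[
\K_0\le\K_1\le2T^{-1/2}\bigl(\|\partial_n\er\|_\Sigma+\|\er_t\|+\|\Delta\er\|
+2\alpha\|\nabla\er\|+\beta\|\er\|\bigr).
\]
The right side is a function of $u$ and $u_N$ in which $\varepsilon$ does not
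appear, as required.

The constants also stay bounded when $u$ and $u_N$ develop layers. Since
$\Sigma$ has area $4T$, the hypotheses of Theorem~\ref{th:flux} give
\begin{align*}
\K_0&\le4A(\alpha\mu+\sqrt\varepsilon)
   +4\varepsilon\|\partial_nu_N\|_{L^\infty(\Sigma)},\\
\K_1-\K_0&\le2T^{-1/2}\bigl(\|f\|+\|\partial_tu_N\|+\beta\|u_N\|
   +2\alpha\varepsilon^{1/2}\|\nabla u_N\|+\varepsilon^{3/2}\|\Delta u_N\|\bigr).
\end{align*}
These bounds can be computed from the data and the network. Every network term
is bounded uniformly in $\varepsilon$ for a layer profile $e^{-x/h}$ with
$h\ge\varepsilon$. We make no claim about which networks training produces.
\end{remark}

\begin{remark}
The usual Gronwall weight $e^{-(2\alpha+1)t}$ would give the factor
$\int_0^Te^{(2\alpha+1)\tau}d\tau+\frac12e^{\kappa_{L_2}}$, which exceeds
$e^{\kappa_{L_2}}$ when $T=1$ and $\alpha$ is small. This is the reason for the
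choice of $w$. The argument in \cite{MDPJ} passes through a bound for
$\nabla\er$ at a single time. That bound is not part of \eqref{eq:target}, and
we neither use nor claim it.
\end{remark}

We now include the test function. Write $\delta(r)=\min\{r,1-r\}$, and let
$d=\min\{\delta(x),\delta(y)\}$ be the distance to $\partial\Omega_s$.

\begin{theorem}\label{th:weighted}
Let $u\in H^3(\Omega)$ solve \eqref{eq:problem}, let $\V\in H^1_0(\Omega_s)$,
and let $\Nint=\V\Nres$.
\begin{enumerate}
\item[(i)] If $|\V|\ge\min\{1,2d/\sqrt\varepsilon\}$ and $\K\ge\K_0$, then
\eqref{eq:target} holds for every $T_1\in(0,T]$.
\item[(ii)] If $|\V|\ge\nu\,\delta(x)\delta(y)$ for some $\nu>0$, and
$\K\ge\K_1$, then \eqref{eq:target} holds for every $T_1\in(0,T]$ small enough
that
\begin{equation}\label{eq:T1}
e^{\kappa_{en}}\ge
\frac{240\,e^{2\kappa_{L_2}}+4\alpha^{-1}e^{\kappa_{L_2}}}{(\nu\varepsilon)^2}.
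\end{equation}
This condition does not involve $f$, $\xi$, $\mu$ or the network.
\end{enumerate}
In both cases the term $2\beta\mathcal E^G_{L_2}$ may be deleted from
$\G_{en}$.
\end{theorem}
\begin{proof}
See \ref{app:weighted}.
\end{proof}

\begin{remark}\label{rem:arbitrary}
If $T_1$ may depend on the error, then \eqref{eq:target} holds for every $\V$,
for a trivial reason. Either $\er=0$, or $\G_{en}>0$ and the right side tends
to infinity as $T_1\to0$. If $T_1$ must be fixed independently of the data,
Example~\ref{ex:corner} shows that \eqref{eq:target} fails for some $\V$. It
also shows that part (ii) is false without a restriction on $T_1$.
\end{remark}

\begin{remark}
The right side of \eqref{eq:target} increases with each squared residual norm.
Replacing each of these by its quadrature sum plus a bound for the quadrature
error gives an estimate in terms of the training errors, as in \cite{MM,MDPJ}.
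\end{remark}

\subsection{Extension to Coupled Systems}
Consider, with Dirichlet and initial data, the system
\begin{equation}\label{eq:system}
\partial_tu_i-\varepsilon_i\Delta u_i+a^i\cdot\nabla u_i+b_{i1}u_1+b_{i2}u_2=f_i
\quad\text{in }\Omega,\qquad i=1,2 .
\end{equation}
The coefficients are in $C^1(\overline\Omega_s)$, with $\varepsilon_i>0$,
$b_{ii}\ge0$, $|b_{12}|,|b_{21}|\le\beta_3$, and $\dv a^i\le\sigma$ for some
$\sigma\ge0$. Errors and residuals are defined componentwise.

\begin{theorem}\label{th:system}
Let $u_1,u_2\in H^2(\Omega)$ solve \eqref{eq:system}, and put
$F_i=\|2\varepsilon_i\partial_n\er_i-(a^i\cdot n)\er_i\|_\Sigma$. Then
\[
\sum_i\bigl(\|\er_i\|^2+\varepsilon_i\|\nabla\er_i\|^2\bigr)
\le e^{(\sigma+2\beta_3+1)T}\sum_i\bigl(\|\Nini^i\|_{\Omega_s}^2
+F_i\|\Nspb^i\|_\Sigma+\|\Nres^i\|^2\bigr).
\]
\end{theorem}
\begin{proof}
Replace $2\alpha$ by $\sigma+2\beta_3$ in $w$, and add the identities
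\eqref{eq:identity} for the two components. The only new term is
$-2w(b_{12}+b_{21})\er_1\er_2\le2\beta_3w(\er_1^2+\er_2^2)$, which the modified
weight absorbs. The $i$th divergence term contributes at most
$F_i\|\Nspb^i\|_\Sigma$. The remaining steps of Theorems~\ref{th:L2}
and~\ref{th:energy} are unchanged.
\end{proof}
For divergence-free convection, the exponent is the one that \cite{MDPJ} gives
for the $L^2$ error of the system.

\section{Analytical Examples}\label{sec:examples}

\begin{example}[Admissible test functions]
The cutoff $\V=\min\{1,2d/\sqrt\varepsilon\}$ satisfies
Theorem~\ref{th:weighted}(i). Part (ii) applies to the bubble $x(1-x)y(1-y)$
with $\nu=1/4$, to $\sin\pi x\,\sin\pi y$ with $\nu=4$, and to the distance
weight $\V=d$ of \cite{Hu} with $\nu=2$.
\end{example}

\begin{example}[An error concentrated at a corner]\label{ex:corner}
Let $\V\in C^2(\overline\Omega_s)$ vanish on $\partial\Omega_s$, and put
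$\gamma=\V_{xy}(0,0)$. Fix the operator $L$, the numbers $T$ and $T_1$, and the
training points. Suppose that \eqref{eq:target} holds, with any finite values
of $\K$, for every smooth solution of a problem \eqref{eq:problem} and every
minimizer of the corresponding loss. We show that
\begin{equation}\label{eq:lower}
\gamma^2\varepsilon^2e^{\kappa_{en}}\ge c_0
\end{equation}
for an absolute constant $c_0>0$.

Fix a nonzero $\phi\in C_c^\infty(\Omega_s)$, extended by zero. Take
$u=t\,\phi(x/h,y/h)$, $f=Lu$ and $\xi=0$. For small $h$ the support of $u$
contains no interior training point. (A bump that the samples cannot see is
also used in \cite[Proposition~3.2]{ACAM}.) The zero network then has zero
loss and is a minimizer. For this network, $\er=-u$, $\Nini=0$, $\Nspb=0$ and
$\Nint=-\V f$.

Put $(x,y)=(hX,hY)$ and let $h\to0$. Since $\V$ vanishes on both axes, Taylor's
formula gives $h^{-2}\V\to\gamma XY$. Direct computation gives
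$h^2f\to-\varepsilon t\Delta\phi$. Both limits hold in $C^1$ with respect to
$(X,Y)\in[0,1]^2$, uniformly in $t$. Under this rescaling, $L^2$ norms acquire
a factor $h$ and $L^2$ norms of gradients are unchanged. Therefore
$\|\er\|\to0$ and $\|\Nint\|\to0$, and the limit of \eqref{eq:target} is
\[
\frac{\varepsilon T^3}{3}\|\nabla\phi\|_{\Omega_s}^2
\le e^{\kappa_{en}}\,\frac{\gamma^2\varepsilon^3T^3}{3}
\|\nabla(XY\Delta\phi)\|_{\Omega_s}^2 .
\]
This proves \eqref{eq:lower}.

For the square of the bubble we have $\gamma=0$, so no fixed $T_1$ works,
although $\V>0$ in $\Omega_s$. For the bubble itself $\gamma=1$, so the order
$\varepsilon^{-2}$ in \eqref{eq:T1} is optimal. In both cases $\G_{L_2}\to0$
while $\|\er\|_E$ stays bounded away from zero. The derivative residual is thus
superfluous for $\V\equiv1$, but cannot be dropped for a smooth test function
that vanishes on the boundary.
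\end{example}

\section{Conclusions}\label{sec:conclusions}
The energy-norm estimate of \cite{MDPJ} follows by integrating the identity
\eqref{eq:identity}.
\begin{itemize}
\item For the residual used in the original proof, the estimate holds with a
smaller right side and weaker hypotheses. No differentiated equation, layer
decomposition, network construction or Gronwall inequality is required.
\item For the weighted residual, the derivative terms of the loss compensate,
through Hardy's inequality, for the vanishing of the test function at the
boundary.
\end{itemize}
Two limitations remain. The boundary constant depends on the network, as it
does in \cite{MDPJ}. For a fixed smooth test function, $e^{\kappa_{en}}$ must
grow at least like $\varepsilon^{-2}$; a cutoff at distance of order
$\sqrt\varepsilon$ from the boundary avoids this growth.

\appendix

\section{Bound for the Boundary Flux}\label{app:flux}

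\begin{proof}[Proof of Theorem~\ref{th:flux}]
We use an exponential barrier, a standard device for singularly perturbed
problems \cite{RST}. Let $r\in[0,1]$ be the distance to one fixed side of the
square, and put
\[
k=\frac{\alpha\mu+\sqrt\varepsilon}{\varepsilon}\ge1,\qquad
\psi=A(1-e^{-kr}).
\]
Since $\varepsilon k^2-\alpha\mu k=k\sqrt\varepsilon\ge1$, we have
$L\psi\ge Ae^{-kr}+A\beta_0(1-e^{-kr})\ge|f|$. Also $\psi\ge Ar/2\ge|\xi|$,
because $\xi$ vanishes on $\partial\Omega_s$ by the continuity of $u$.

Thus $g=\pm u-\psi$ satisfies $Lg\le0$, and $z=\max\{g,0\}$ vanishes on
$\Sigma$ and at $t=0$. Multiplying $Lg\le0$ by $2wz$, as in
\eqref{eq:identity}, gives
$\partial_t(wz^2)\le w\dv(2\varepsilon z\nabla g-\mu az^2)$. Integration over
$\Omega_s\times(0,\tau)$ shows that $z=0$. Hence $|u|\le\psi\le Akr$, and so
$|\partial_nu|\le Ak$ almost everywhere on the chosen side.
\end{proof}

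\section{Error Estimation with a Test Function}\label{app:weighted}

\begin{proof}[Proof of Theorem~\ref{th:weighted}]
Hardy's inequality \cite[Theorem~327]{HLP}, the usual tool for removing a
distance weight, states that for $g$ absolutely continuous on $[0,l]$,
\[
\int_0^l\frac{|g(r)-g(0)|^2}{r^2}\,dr\le4\int_0^l|g'(r)|^2\,dr .
\]
We may assume that $\|\nabla\Nint\|<\infty$. We have $\Nres=L\er\in H^1(\Omega)$
and $\V\in H_0^1(\Omega_s)$. So, on almost every segment crossing the square
parallel to a side, $\Nint$ is absolutely continuous and vanishes at both ends.
Hardy's inequality on each half of these segments gives
\begin{equation}\label{eq:hardy}
\|\Nint/\delta(x)\|\le2\|\partial_x\Nint\|,\qquad
\|\Nint/\delta(y)\|\le2\|\partial_y\Nint\| .
\end{equation}

\medskip\noindent\textbf{Part (i).}
The hypothesis gives
$\Nres^2\le\Nint^2\bigl(1+\frac{\varepsilon}{4}\delta(x)^{-2}
+\frac{\varepsilon}{4}\delta(y)^{-2}\bigr)$. By \eqref{eq:hardy},
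$\|\Nres\|^2\le\|\Nint\|^2+\varepsilon\|\nabla\Nint\|^2$, and therefore
$\M\le\G_{L_2}+\varepsilon\|\nabla\Nint\|^2$. Now use \eqref{eq:energy} and
$\kappa_{L_2}\le\kappa_{en}$.

\medskip\noindent\textbf{Part (ii).}
Abbreviate
\[
E=\|\er\|_E,\qquad s=\|\Nspb\|_\Sigma,\qquad \Lambda=e^{\kappa_{L_2}},\qquad
Z=\frac{\|\nabla\Nint\|}{\nu\sqrt\varepsilon}.
\]
We apply Hardy's inequality to $\er$ in $x$ and to $\Nint$ in $y$. Since $\er$
need not vanish on $\Sigma$, we first subtract its boundary values in a thin
strip. Let $\bar\er$ equal $\er(0,y,t)$ for $x<1/2$ and $\er(1,y,t)$ for
$x\ge1/2$. Let $\ell=\bar\er$ where $\delta(x)<\varepsilon$, and $\ell=0$
elsewhere. Then $\|\ell\|\le\sqrt\varepsilon\,s$. Hardy's inequality and
$\int_\varepsilon^\infty r^{-2}dr=1/\varepsilon$ give
\[
\Bigl\|\frac{\er-\ell}{\delta(x)}\Bigr\|
\le\Bigl\|\frac{\er-\bar\er}{\delta(x)}\Bigr\|
  +\Bigl\|\frac{\bar\er-\ell}{\delta(x)}\Bigr\|
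\le2\|\partial_x\er\|+\frac{s}{\sqrt\varepsilon}
\le\frac{2E+s}{\sqrt\varepsilon}.
\]
By the hypothesis on $\V$ and \eqref{eq:hardy},
\[
2\int_\Omega|\er\,\Nres|
\le\frac2\nu\Bigl\|\frac{\er-\ell}{\delta(x)}\Bigr\|\,
   \Bigl\|\frac{\Nint}{\delta(y)}\Bigr\|+2\|\ell\|\,\|\Nres\|
\le8ZE+4Zs+2\sqrt\varepsilon\,\|\Nres\|\,s .
\]
The last term equals $T^{1/2}(\K_1-\K_0)s$, and
$4Zs\le\alpha s^2+4Z^2/\alpha$. Hence $\M\le\G_{L_2}+8ZE+4Z^2/\alpha$.
Inserting this in \eqref{eq:energy}, and using
$8\Lambda ZE\le\frac1{15}E^2+240\Lambda^2Z^2$, we obtain
\[
\tfrac{16}{15}E^2\le\Lambda\G_{L_2}+\tfrac1{15}E^2
+\Bigl(240\Lambda^2+\frac{4\Lambda}{\alpha}\Bigr)Z^2 .
\]
Finally $Z^2=(\nu\varepsilon)^{-2}\,\varepsilon\|\nabla\Nint\|^2$, so
\eqref{eq:T1} gives
$E^2\le\G_{L_2}e^{\kappa_{L_2}}+\varepsilon\|\nabla\Nint\|^2e^{\kappa_{en}}$.
\end{proof}

\end{document}
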